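# Data-driven Portfolio Selection with Wasserstein Robust Dominance Constraints: Minimax Rates and a Critical Order

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast Wasserstein distributionally robust portfolio selection with second-order stochastic dominance constraints can converge. The returns of $m\ge3$ assets have a density bounded above and below on a known cube. Portfolios are long-only, the benchmark holds every asset, and some portfolio dominates the benchmark plus a positive constant. From $N$ samples, one must choose a portfolio that dominates the benchmark exactly under the true distribution, with a fixed confidence above $1/2$. Suppose that the lowest possible returns of the assets are close but not all equal, and that the constants in the assumptions are not too restrictive. We prove that the minimax loss in expected return is then of order $N^{-1/m}$. A Wasserstein ball of order $p$ with a suitable radius attains this rate if $p>2m/(m-2)$. If $p<2m/(m-2)$, its best rate is the slower $N^{-p/(2(m+p))}$, even with a data-dependent radius. At the critical order, our bounds differ by a factor $(\log\log N)^{1/m}$.

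**Keywords** Distributionally robust optimization · Wasserstein distance · Stochastic dominance · Minimax lower bound · Convergence rate

**Mathematics Subject Classification** 90C15 · 90C34 · 62C20

## 1 Introduction

Stochastic dominance constraints [1] require a decision to be at least as good as a benchmark for every risk-averse decision maker. They amount to infinitely many expectation constraints. When only samples are available, these constraints can be imposed for all distributions in a Wasserstein ball around the empirical distribution, following the approach of [2].

Mei, Chen, Ji, Xu and Liu [3] studied the consistency of such models for Wasserstein distances of any order $p\ge1$. They used a radius of order $N^{-1/\max\{m,2p\}}$, obtained from the concentration inequality in [4]. They illustrated their results on a dominance constrained portfolio problem and compared $p=1$ with $p=2$ numerically. Their analysis gives neither a rate nor a criterion for choosing $p$. Moreover, their strict feasibility condition [3, Assumption 7] cannot hold for dominance constraints, because the constraint function is nonnegative at the lowest value of the benchmark.

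For $p=1$, approximation schemes for the robust dominance model were developed in [5, 6], and [6] also gave finite sample and consistency guarantees. Sample size bounds for dominance constraints with a tolerance were obtained in [7]. For general Wasserstein models, [8] established guarantees with nearly root-$N$ radii, up to a remainder term. The guarantees in [9, 10] have no remainder, but they need nondegeneracy conditions that fail here, since some constraint functions vanish identically. For smooth problems, the price of robustness is linear in the radius to first order [11]. The lower tail has long been recognized as an obstacle to inferring dominance from data [12, 13]. To our knowledge, neither the minimax rate under exact dominance nor the effect of $p$ on the rate has been determined.

We consider the portfolio model of [3] for $m\ge3$ assets whose returns have a density bounded above and below on a known cube. The benchmark has positive weights. In place of strict feasibility, we assume that some portfolio dominates the benchmark plus a positive constant. The loss of a portfolio is its shortfall from the optimal expected return if it truly dominates the benchmark, and is infinite otherwise. Our lower bounds concern distributions for which the constraint on the lowest return has a positive multiplier (Assumption 3). We construct such distributions whenever the lowest returns of the assets are close but not all equal.

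In this setting we obtain three results.

1. We give a radius above which the robust constraints imply exact dominance with high probability. For a prescribed radius $\epsilon\le1$ in this range, the loss is at most of order $\epsilon^{p/(m+p)}$, and this is sharp.
2. No data-driven method can guarantee a loss of smaller order than $N^{-1/m}$. The same lower bound applies to estimating the optimal value or an optimal solution.
3. The robust model attains the rate $N^{-1/m}$ when $p$ exceeds the Sobolev exponent $p^*=2m/(m-2)$. For $p<p^*$, its best rate is $N^{-p/(2(m+p))}$. The latter lower bound holds at one fixed distribution, for all radii simultaneously. In particular, $p=1$ and $p=2$ are suboptimal for every $m\ge3$.

The reason can be described informally. A threshold at distance $t$ from the lowest benchmark return involves a corner of the cube with probability about $t^m$. The ball contains a distribution that empties this corner when $t^{m+p}\lesssim\epsilon^p$. Robust portfolios must therefore raise their lowest return by about $\epsilon^{p/(m+p)}$. Thresholds away from the corner require $\epsilon\gtrsim N^{-1/2}$, while corners with $t\ll N^{-1/m}$ typically contain no sample. These effects balance at $p=p^*$.

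We write $Qg=\mathrm E_Q[g]$, and $|B|$ for the volume of $B$. The unit vectors are $e_1,\dots,e_m$, and $\mathbf 1$ is their sum. The norm $\|\cdot\|$ is the maximum norm. The letters $c,C$ denote positive constants that may change from line to line and never depend on $N$ or $\epsilon$. The relation $\asymp$ means equality up to such constants.

## 2 Data-driven Portfolio Selection Under Wasserstein Distance

Fix $m\ge3$ and $1\le p<\infty$. The return vector is $\xi=a+x$, where $a\in\mathbb R^m$ is known and $x$ has an unknown distribution $P$ with support $I=[0,1]^m$. Portfolios belong to $Z=\{z\ge0:\mathbf 1^Tz=1\}$. The benchmark is $w\in Z$, with $\omega:=\min_jw_j>0$. This includes the equally weighted benchmark of [3].

The lowest return of $z$ exceeds that of $w$ by $\delta(z):=a^T(z-w)$. At the threshold $a^Tw+t$, the dominance constraint function is

$$h_{z,t}(x)=(t-\delta(z)-z^Tx)_+-(t-w^Tx)_+ .$$

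The true problem is

$$\text{(SP)}\qquad \min_{z\in Z}\ f(z):=-\mathrm E_P[z^T\xi]\quad\text{s.t.}\quad Ph_{z,t}\le0,\quad\forall t\in[0,1].$$

Denote its optimal value and optimal solution set by $J(P)$ and $S(P)$. The *loss* of $z$ is

$$R_P(z)=\begin{cases}f(z)-J(P),&\text{if $z$ is feasible for (SP)},\\+\infty,&\text{otherwise.}\end{cases}$$

Let $P_N$ be the empirical distribution of $N$ i.i.d. samples from $P$.

**Definition 1** For distributions $Q_1,Q_2$ on $I$, the *Wasserstein distance* $W_p(Q_1,Q_2)$ is the minimum of $(\mathrm E\|x_1-x_2\|^p)^{1/p}$ over all couplings with $x_1\sim Q_1$ and $x_2\sim Q_2$.

Let $\mathcal Q_N(\epsilon)$ be the set of distributions $Q$ on $I$ with $W_p(Q,P_N)\le\epsilon$. The robust counterpart, corresponding to [3, problem (20)], is

$$\text{(RP)}\qquad \min_{z\in Z}\ \tilde f(z):=\sup_{Q\in\mathcal Q_N(\epsilon)}\mathrm E_Q[-z^T\xi]\quad\text{s.t.}\quad \Psi(z,t):=\sup_{Q\in\mathcal Q_N(\epsilon)}Qh_{z,t}\le0,\quad\forall t\in[0,1].$$

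The functions $\tilde f$ and $\Psi$ are Lipschitz continuous, and convex in $z$. Since $w$ is feasible, (RP) has an optimal solution. We denote its optimal value by $\tilde J$.

We measure slack in the constraints by shifting the benchmark, a device also used in [14]. Put $G_z(\tau)=\mathrm E_P(\tau-z^Tx)_+$.

**Definition 2** A portfolio $z$ has *margin* $r\ge0$ if

$$G_z(t-\delta(z)+r)\le G_w(t),\qquad\forall t\in[0,1].\tag{1}$$

Inequality (1) then holds for all real $t$. For $t\le0$ both sides vanish. For $t\ge1$ the right side has slope one and the left side has slope at most one. Thus (1) says that $z^T\xi$ dominates $w^T\xi+r$ in the second order. Taking $t=0$, and then $t=1$ with Jensen's inequality, we obtain

$$\delta(z)\ge r,\qquad f(z)\le f(w)-r.\tag{2}$$

The left side of (1) is jointly convex in $(z,r)$.

## 3 Finite Sample Guarantee and Convergence Rate

In this section we bound the loss of (RP) from above. We first impose a condition on the distribution.

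**Assumption 1** $P$ has a density on $I$ with values in $[1/M,M]$.

Fix $\beta\in(0,1)$ and let $N\ge16$. Constants in this section depend only on $m,p,w,a,M,\beta$, unless stated otherwise. Put

$$\rho=N^{-1/m},\qquad\gamma=\frac p{m+p},\qquad \bar\epsilon_N=\begin{cases}N^{-1/2},&p<p^*,\\(\log\log N/N)^{1/2},&p=p^*,\\N^{-1/m-1/p},&p>p^*.\end{cases}$$

Since $1/m+1/p^*=1/2$, we always have $\bar\epsilon_N\ge N^{-1/2}$ and $\bar\epsilon_N^{\,\gamma}\ge\rho$.

We need a concentration inequality adapted to the corner of $I$. Define

$$L(y)=1+\log(1+\log y),\qquad \theta(v)=\sqrt{\frac{L(\min\{Nv,1/v\})}{Nv}},\qquad \frac1N\le v\le1 .$$

On $[1,\infty)$, $L$ is increasing and $L(y)/y$ is nonincreasing. Hence $\theta$ is nonincreasing and at most one, and $\theta(v)$ is uniformly small when $Nv$ is large. Moreover,

$$v^{1/m}\theta(v)\le C\rho,\qquad v^{1/m+1/p}\theta(v)\le C\bar\epsilon_N.\tag{3}$$

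Indeed, the first expression is at most $\rho(Nv)^{1/m-1/2}\sqrt{L(Nv)}$, and $m\ge3$. For the second, bound the numerator in $\theta^2$ by $L(1/v)$, $L(N)$ or $L(Nv)$, according as $p<p^*$, $p=p^*$ or $p>p^*$.

A *dyadic box* is a set $B=\prod_j[0,2^{-k_j}]$ with integers $k_j\ge0$. Let $l(B)$ be its shortest side. We call $B$ *large* if $l(B)|B|\ge\rho^{m+1}$, which implies $|B|\ge1/N$.

Let $\mathcal A$ be the class of subsets of $I$ defined by Boolean combinations of at most three half-spaces. We call a bounded function $g$ on $I$ *admissible* if $\{g>y\}$ and $\{g<-y\}$ belong to $\mathcal A$ for all $y>0$. The next lemma uses the standard peeling method for empirical processes; see, e.g., [15].

**Lemma 1** (*Local concentration*) *Given Assumption 1, there is an event $\mathcal E$ of probability at least $1-\beta$ on which*

$$|P_Ng-Pg|\le C\sup|g|\;|B|\,\theta(|B|)\tag{4}$$

*for every large dyadic box $B$ and every admissible $g$ that vanishes outside $B$.*

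**Proof** The class $\mathcal A$ has finite VC dimension. By [16, Theorem 8.3.23] and the bounded differences inequality, the empirical measure $\mu_n$ of $n$ samples from any distribution $\mu$ satisfies

$$\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|\le C\sqrt{\ell/n}\tag{5}$$

with probability at least $1-e^{-\ell}$, for each $\ell\ge1$.

Put $\Lambda_B=\min\{N|B|,1/|B|\}$, and let $i\ge0$ be an integer. At most $(i+1)^m$ dyadic boxes have $|B|\ge2^{-i}$. If $B$ is large and $N|B|\le2^i$, then $l(B)\ge2^{-i}\rho$, so all its sides lie in $[2^{-i}\rho,2^{mi}\rho]$. Therefore at most $C(i+1)^m$ large boxes have $\Lambda_B\le2^i$. It follows that, for a sufficiently large constant $\ell_0$, the numbers

$$\ell_B=\ell_0+(m+2)\log(1+\log\Lambda_B)$$

satisfy $3\sum_{B\text{ large}}e^{-\ell_B}\le\beta$. Also $\ell_B\le CL(\Lambda_B)\le CN|B|$.

Let $n_B$ be the number of samples in $B$. By Bernstein's inequality, with probability at least $1-2e^{-\ell_B}$,

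$$|n_B-NP(B)|\le C\sqrt{N|B|\ell_B},$$

and then $n_B\le CN|B|$. Conditionally on $n_B$, apply (5) to $P(\cdot\mid B)$. With probability at least $1-3e^{-\ell_B}$, the two estimates give

$$\sup_{A\in\mathcal A}|(P_N-P)(A\cap B)|\le C\sqrt{|B|\ell_B/N}\le C|B|\theta(|B|).$$

A union bound over $B$ and integration over the level sets of $g$ prove (4). ∎

For $z\in Z$ and $0<\tau\le1$, put $l_j=\min\{1,\tau/z_j\}$, with $l_j=1$ if $z_j=0$. Let $B(z,\tau)$ be the smallest dyadic box containing $\prod_j[0,l_j]$. It contains $\{x\in I:z^Tx<\tau\}$, and all its sides are at least $\tau$. If $\min_jz_j\ge\omega/2$, then $|B(z,\tau)|\asymp\tau^m$.

We call $\prod_j[l_j/(4m),l_j/(2m)]$ the *core* of $B(z,\tau)$. The core has volume at least $c|B(z,\tau)|$. Its points satisfy $z^Tx\le\tau/2$ and $\tau/(4m)\le x_j\le1/2$ for all $j$. Integrating over the box and over its core, respectively, gives

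$$G_z(\tau)\le C\tau|B(z,\tau)|,\qquad G_z(\tau)-G_z(\tau-\sigma)\ge c\sigma|B(z,\tau)|\quad(0<\sigma\le\tau).\tag{6}$$

In particular, $G_z(\tau)\asymp\tau|B(z,\tau)|$.

The next observation is used for both the upper and the lower bounds. Put $\chi(z)=1-\min_jz_j/w_j$, which is positive for $z\ne w$.

**Lemma 2** (*Emptying a corner*) *Let $z$ be feasible for* (RP), *and let $t\in[0,1]$ satisfy $t^pP_N\{w^Tx<t\}<\epsilon^p$. Then $h_{z,t}\le0$ on $I$. If also $t\le\omega$, then $\delta(z)\ge t\chi(z)$.*

**Proof** Move each sample with $w^Tx<t$ to the coordinatewise maximum of $x$ and $t\mathbf 1$. The resulting distribution $Q_0$ satisfies $W_p(Q_0,P_N)<\epsilon$. On its support, $w^Tx\ge t$ and hence $h_{z,t}\ge0$.

For any $y\in I$, mix $Q_0$ with a sufficiently small mass $\zeta>0$ at $y$. The mixture lies in $\mathcal Q_N(\epsilon)$, so $\zeta h_{z,t}(y)\le0$. For the last claim, take $y=te_i/w_i$, where $i$ minimizes $z_i/w_i$. Then $h_{z,t}(y)=(t\chi(z)-\delta(z))_+$. ∎

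**Theorem 1** (*Finite sample guarantee*) *Given Assumption 1, there is $C_0\ge1$ such that, on $\mathcal E$ and for every $\epsilon\ge C_0\bar\epsilon_N$, each feasible solution of* (RP) *is feasible for* (SP).

**Proof** Let $z$ be feasible for (RP), and suppose that $h=h_{z,t}$ has $Ph>0$ for some $t\in[0,1]$. Lemma 2 at threshold zero gives $\delta:=\delta(z)\ge0$. Hence $\tau:=t-\delta\in(0,t]$. We will choose a large constant $K\ge1$ first and $C_0$ afterwards. The other constants do not depend on $K$.

Suppose that $t\le K\rho$. The box $B(w,\min\{K\rho,1\})$ is large, so (4) gives $P_N\{w^Tx<t\}\le CK^m\rho^m$. Thus

$$t^pP_N\{w^Tx<t\}\le CK^{m+p}\rho^{m+p}<\epsilon^p$$

when $C_0$ is large. Lemma 2 then contradicts $Ph>0$.

Now let $t>K\rho$, and put $B_1=B(z,\tau)$ and $B_0=B(w,t)$. Since $G_z(\tau)>G_w(t)$, (6) yields

$$\tau|B_1|\ge ct|B_0|,\qquad |B_1|\ge c|B_0|,\qquad |B_0|\ge t^m>K^m/N.\tag{7}$$

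For large $K$, both boxes are therefore large, and $\theta_k:=\theta(|B_k|)$, $k=0,1$, are as small as we wish.

We first bound the sampling error. Let $i$ minimize and $j$ maximize the ratios $z_k/w_k$. Put $D=z_j/w_j-z_i/w_i$, which is positive because $z\ne w$. Let $A_0=\{x\in I:w^Tx<t\}$. We claim that

$$|h|\le CDt\ \text{ on }A_0,\qquad |h|\le CD\tau\ \text{ on }I\setminus A_0.\tag{8}$$

For $D\ge1/2$, this follows from the trivial bounds $t$ and $\tau$. Let $D<1/2$. Then $|z_k-w_k|\le Dw_k$ for all $k$. Wherever $h\ne0$, we thus have $w^Tx<2t$ and $|(z-w)^Tx|\le2Dt$. At a point where $h>0$, we get $\delta<(w-z)^Tx\le2Dt$. Hence $|h|\le4Dt$ everywhere. Moreover $|B_1|\le C\tau^m$, so (7) gives $t\le C\tau$. This proves (8).

The functions $h1_{A_0}$ and $h1_{I\setminus A_0}$ are admissible and vanish outside $B_0$ and $B_1$, respectively. By (4) and (8),

$$Ph-P_Nh\le D\Delta,\qquad \Delta:=C\big(\tau|B_1|\theta_1+t|B_0|\theta_0\big).\tag{9}$$

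We next construct a distribution in the ball that offsets this error. Let

$$A_1=\{x\in I:\ z^Tx<\tau,\ x_i\le1/2,\ x_j\ge\tau/(4m)\}.$$

This set belongs to $\mathcal A$, lies in $B_1$ and contains its core. For large $K$, (4) gives $P_N(A_1)\asymp|B_1|$. Put

$$u=\omega\Big(\frac{e_i}{w_i}-\frac{e_j}{w_j}\Big),\qquad s=\frac{\Delta}{\omega P_N(A_1)}.$$

Then $\|u\|\le1$, $w^Tu=0$ and $z^Tu=-\omega D$. By (7), $s\le C\tau(\theta_0+\theta_1)\le\tau/(4m)$ for large $K$.

Translating the samples in $A_1$ by $su$ therefore keeps them in $I$ and increases $h$ at each of them by $s\omega D$. By (9), the resulting distribution $Q$ satisfies $Qh=P_Nh+D\Delta\ge Ph>0$. Finally, (7) and (3) give

$$\begin{aligned}W_p(Q,P_N)\le sP_N(A_1)^{1/p}&\le C\big(\tau|B_1|^{1/p}\theta_1+t|B_0||B_1|^{1/p-1}\theta_0\big)\\&\le C\sum_{k=0}^1|B_k|^{1/m+1/p}\theta_k\le C\bar\epsilon_N.\end{aligned}$$

For large $C_0$, this contradicts the feasibility of $z$ for (RP). ∎

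To control the loss, we need a substitute for strict feasibility.

**Assumption 2** Some portfolio $z^\circ$ has margin $\kappa>0$.

**Theorem 2** (*Convergence rate*) *Given Assumptions 1 and 2, on $\mathcal E$ and for every $\epsilon\ge C_0\bar\epsilon_N$, each optimal solution $\tilde z$ of* (RP) *satisfies*

$$R_P(\tilde z)\le C\epsilon^\gamma,\qquad|\tilde J-J(P)|\le C\epsilon^\gamma,$$

*where $C$ also depends on $\kappa$.*

**Proof** Let $\sigma=K\epsilon^\gamma\ge K\rho$, with a large constant $K\ge1$. We first show that each portfolio with margin $5\sigma$ is feasible for (RP).

Let $\tilde G_y$ be the empirical version of $G_y$. For $y\in Z$ and $\sigma\le\tau\le1$, the box $B=B(y,\tau)$ is large. By (4) and (3), $|\tilde G_y-G_y|\le C\rho|B|$ at both $\tau$ and $\tau-\sigma$. Comparing with (6), we obtain for large $K$

$$\tilde G_y(\tau-\sigma)\le G_y(\tau),\qquad G_y(\tau-\sigma)\le\tilde G_y(\tau).\tag{10}$$

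Since $(d-\sigma)_+\le\sigma^{1-p}d^p$ for $d\ge0$, we also have

$$(s-y^Tx')_+\le(s+\sigma-y^Tx)_++\sigma^{1-p}\|x-x'\|^p\tag{11}$$

for all $s\in\mathbb R$ and $x,x'\in I$.

Let $z$ have margin $5\sigma$, so that $\delta(z)\ge5\sigma$ by (2). If $t\le\delta(z)$, then $h_{z,t}\le0$ on $I$. Otherwise put $\tau=t-\delta(z)$. For $Q\in\mathcal Q_N(\epsilon)$, inequalities (11), (10) and (1) give

$$\begin{aligned}Qh_{z,t}&\le\tilde G_z(\tau+\sigma)-\tilde G_w(t-\sigma)+2\sigma^{1-p}\epsilon^p\\&\le G_z(\tau+2\sigma)-G_w(t-2\sigma)+2\sigma^{1-p}\epsilon^p\\&\le G_w(t-3\sigma)-G_w(t-2\sigma)+2\sigma^{1-p}\epsilon^p.\end{aligned}$$

By (6), this is at most $\sigma^{1-p}(2\epsilon^p-c\sigma^{m+p})$, which is negative for large $K$. Thus $z$ is feasible for (RP).

Take $z^*\in S(P)$ and $\lambda=5\sigma/\kappa$. If $\lambda\le1$, let $y=(1-\lambda)z^*+\lambda z^\circ$, which has margin $5\sigma$ by convexity. If $\lambda>1$, let $y=w$. In both cases $y$ is feasible for (RP), and $f(y)\le J(P)+C\epsilon^\gamma$. Applying (4) with $B=I$ gives

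$$\sup_Z|\tilde f-f|\le\min\{1,\epsilon+CN^{-1/2}\}\le C\epsilon^\gamma.$$

By Theorem 1, $\tilde z$ is feasible for (SP), so $f(\tilde z)\ge J(P)$. Both conclusions now follow from $\tilde f(\tilde z)=\tilde J\le\tilde f(y)$. ∎

## 4 Lower Bounds

In this section we show how far Theorem 2 can be improved. By (2), dominance implies the linear constraint $\delta(z)\ge0$. We consider problems in which this constraint has a positive multiplier and one further threshold is binding.

**Assumption 3** Problem (SP) has a unique optimal solution $z^*$, and $\delta(z^*)=0$. There is exactly one $t_1\in(0,1]$ with $Ph_{z^*,t_1}=0$. There are $\lambda_0>0$ and $\lambda_1\ge0$ such that

$$f(z)-J(P)\ge\lambda_0\delta(z)-\lambda_1Ph_{z,t_1},\qquad\forall z\in Z.\tag{12}$$

Section 5 constructs distributions satisfying Assumptions 1–3. Constants in the present section may depend on $P$.

Under Assumptions 1–3, (2) gives $f(z^*)\le f(w)-\kappa$. Hence $z^*\ne w$ and $\chi^*:=\chi(z^*)>0$. By uniqueness and compactness, $R_P$ is bounded away from zero outside each neighborhood of $z^*$.

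**Theorem 3** (*Price of a prescribed radius*) *Given Assumptions 1–3 and $\beta\in(0,1)$, there is $c>0$ with the following property. For every $N$ and every deterministic $\epsilon\in(0,1]$, with probability at least $1-\beta$, all feasible solutions $z$ of* (RP) *satisfy*

$$R_P(z)\ge c\epsilon^\gamma,\qquad\|z-z^*\|\ge c\epsilon^\gamma.$$

**Proof** Let $t=c_1\epsilon^\gamma$ with $0<c_1\le\omega$. Since $P\{w^Tx<t\}\le M(t/\omega)^m$, Markov's inequality gives

$$P^N\big\{t^pP_N\{w^Tx<t\}\ge\epsilon^p\big\}\le M\omega^{-m}c_1^{m+p}\le\beta$$

for small $c_1$. Outside this event, Lemma 2 gives $\delta(z)\ge t\chi(z)$.

On a fixed neighborhood of $z^*$, this implies $a^T(z-z^*)=\delta(z)\ge t\chi^*/2$. The distance bound follows, and (12) gives the loss bound. Outside that neighborhood, both quantities are bounded below by positive constants. ∎

A smaller radius lowers this price. The next theorem shows that it cannot be lowered past a certain point without losing feasibility. It covers all radii at once, including those chosen with knowledge of both the sample and $P$.

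**Theorem 4** (*Lower bound for all radii*) *Given Assumptions 1–3 and $\beta\in(0,1/2)$, there is $c>0$ such that the following holds for all large $N$. With probability greater than $\beta$, for every $\epsilon\ge0$, every optimal solution $\tilde z$ of* (RP) *satisfies*

$$R_P(\tilde z)\ge cN^{-p/(2(m+p))}.$$

**Proof** We first construct $z'\in Z$ with

$$\delta(z')>0,\qquad f(z')<J(P).\tag{13}$$

All coordinates of $z^*$ are positive. Otherwise (6) would give $G_{z^*}(t)\ge ct^m$ and $G_w(t)\le Ct^{m+1}$, contradicting feasibility for small $t$. Thus $z^*+\zeta(z^*-w)\in Z$ for small $\zeta>0$. At this point $\delta=0$ and $f<J(P)$. Mixing it with a small weight on $z^\circ$ gives (13). Put $t'=\min\{\delta(z'),t_1\}$.

Consider the process

$$X_N(z,t)=\sqrt N\,(P-P_N)h_{z,t}.$$

The functions $h_{z,t}(x)$ are Lipschitz in $(z,t)$, uniformly in $x$. Such a family is Donsker [17, Example 19.7]. Hence $X_N$ converges in distribution, in the uniform norm, to a centered Gaussian process $X$ with continuous paths. The variable $X(z^*,t_1)$ is nondegenerate, because $h_{z^*,t_1}(x)=(w-z^*)^Tx$ near the origin.

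Fix $\beta'\in(\beta,1/2)$. By continuity of paths, there are $b\in(0,1)$ and an open neighborhood $O$ of $(z^*,t_1)$ such that $\inf_OX>3b$ with probability greater than $\beta'$. Apply the portmanteau theorem, and apply Theorem 3 with failure probability $\beta'-\beta$. For large $N$, the following then hold together with probability greater than $\beta$:

- $\inf_OX_N>3b$;
- $\sup|X_N|\le N^{1/4}$ and $\|\mathrm E_{P_N}x-\mathrm E_Px\|\le N^{-1/4}$;
- the conclusion of Theorem 3 for the radius $b/\sqrt N$.

We work on this event. The feasible set of (RP) shrinks as the radius grows, so the third property proves the assertion for all $\epsilon\ge b/\sqrt N$.

Let $\epsilon<b/\sqrt N$. Since $t_1$ is the only binding threshold in $[t',1]$, compactness gives $c_1>0$ and a deterministic neighborhood $O_1$ of $z^*$ such that

$$Ph_{z,t}\le-c_1\qquad\text{if }z\in O_1,\ t\in[t',1],\ (z,t)\notin O.\tag{14}$$

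Suppose that $\tilde z\in O_1$ and that $\tilde z$ is feasible for (SP). Since $h_{z,t}$ is 2-Lipschitz in $x$ and $W_1\le W_p$,

$$\Psi(\tilde z,t)\le Ph_{\tilde z,t}+\frac{2b-X_N(\tilde z,t)}{\sqrt N}.$$

For large $N$, this is negative for all $t\in[t',1]$. Inside $O$ we use the first property, and outside $O$ we use (14) and the second property.

By continuity, a sufficiently small step from $\tilde z$ towards $z'$ preserves the robust constraints with $t\ge t'$. It preserves those with $t\le t'$ by convexity, since $h_{z',t}\le0$ on $I$ for such $t$. On the other hand, $\sup_Z|\tilde f-f|\le2N^{-1/4}$ and $f(\tilde z)\ge J(P)$. By (13), $\tilde f(z')<\tilde f(\tilde z)$ for large $N$. By convexity, the step strictly decreases $\tilde f$, contradicting optimality.

Therefore $\tilde z$ is infeasible for (SP) or lies outside $O_1$. In either case, $R_P(\tilde z)$ is at least a positive constant. ∎

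We now turn to arbitrary methods and use Le Cam's two-point argument; see [18, Chap. 2]. Let $\mathcal C(M,\kappa)$ be the class of distributions satisfying Assumptions 1 and 2.

**Theorem 5** (*Lower bound for all methods*) *Let $P_0$ satisfy Assumptions 1–3. There is $M'\ge M$ such that, for each $\beta\in(0,1/2)$, the following holds with some $c>0$. For every large $N$ there is $P_1\in\mathcal C(M',\kappa/2)$ such that every measurable function $\hat z$ of the sample, with values in $Z$, satisfies*

$$\max_{k=0,1}P_k^N\{R_{P_k}(\hat z)\ge cN^{-1/m}\}>\beta.$$

*The same holds with $R_{P_k}(\hat z)$ replaced by $\operatorname{dist}(\hat z,S(P_k))$, or by $|\hat J-J(P_k)|$ for any estimator $\hat J$.*

**Proof** Here $f$ and $z^*$ refer to $P_0$. For small $s\in(0,\omega]$, put

$$T=\{x\ge0:w^Tx<s\}\subset I,\qquad U=\{x\ge0:\ w^Tx<1,\ (w-z^*)^Tx>\chi^*/2\}.$$

The set $U$ is relatively open in the orthant and contains $3e_i/(4w_i)$, where $i$ minimizes $z_i^*/w_i$. Hence $|U|>0$.

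Let $\lambda=\chi^*/8$. We obtain $P_1$ from $P_0$ by multiplying the density on $T$ by $\lambda$ and spreading the removed mass uniformly over $sU\subset T$. Since $P_0(T)\le M(s/\omega)^m$, the new density lies between $\lambda/M$ and $M+M\omega^{-m}/|U|$. This defines $M'$.

The two distributions can be coupled by moving only mass in $T$, over a distance at most $s/\omega$. Applying (1) at $t-s/\omega$ shows that $z^\circ$ has margin $\kappa-2s/\omega$ under $P_1$. Thus $P_1\in\mathcal C(M',\kappa/2)$ for small $s$. The coupling also gives

$$|P_1g-P_0g|\le Cs^{m+1}\qquad\text{for every 2-Lipschitz }g.\tag{15}$$

We claim that, for small $s$,

$$f(z)\ge J(P_0)+c_1s\qquad\text{whenever $z$ is feasible under }P_1.\tag{16}$$

First let $\|z-z^*\|_1<\omega\chi^*/8$, and suppose that $\delta(z)\le s\chi^*/8$. On $sU$ we then have

$$h_{z,s}(x)\ge(w-z)^Tx-\delta(z)\ge s\chi^*/4.$$

Also $h_{z,s}\ge-s$ on $T$, and $h_{z,s}\ge0$ outside $T$. Consequently,

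$$P_1h_{z,s}\ge sP_0(T)\big[(1-\lambda)\chi^*/4-\lambda\big]>0.$$

Feasibility under $P_1$ therefore forces $\delta(z)>s\chi^*/8$. Now (12) and (15) give $f(z)-J(P_0)\ge\lambda_0s\chi^*/8-Cs^{m+1}$, as required.

On the compact set where $\|z-z^*\|_1\ge\omega\chi^*/8$, the continuous function

$$\max\Big\{f(z)-J(P_0),\ \max_{t\in[0,1]}P_0h_{z,t}\Big\}$$

is positive, and hence bounded away from zero. If $z$ is feasible under $P_1$, the second entry is at most $Cs^{m+1}$ by (15). For small $s$, the first entry is then at least a positive constant. This proves (16).

From (15), (16) and the Lipschitz continuity of $f$, we get $J(P_1)-J(P_0)\ge cs$ and $\operatorname{dist}(z^*,S(P_1))\ge cs$. Thus there is $c_2>0$ such that, for each of the three criteria, no output has error below $c_2s$ under both distributions.

Take $s=c_3N^{-1/m}$ with $M(c_3/\omega)^m<1-2\beta$. The total variation distance between $P_0^N$ and $P_1^N$ is at most $NP_0(T)<1-2\beta$. The two probabilities of an error of at least $c_2s$ therefore sum to more than $2\beta$. ∎

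## 5 An Example and the Exact Rates

### 5.1 Construction of the Example

**Proposition 1** *Let $w$ be any benchmark with positive weights, and suppose that*

$$0<\max_ja_j-\min_ja_j\le\omega/100.\tag{17}$$

*Then some distribution $P$ satisfies Assumptions 1–3, for suitable $M$ and $\kappa$. If also $a_1=a_2$ and $w_1<w_2\le3w_1/2$, its density can be chosen infinitely differentiable on $I$.*

**Proof** Adding a constant to all $a_j$ only shifts the objective, so we may assume $0\le a_j\le\omega/100$. Since $m\ge3$, there is $d\ne0$ with $\mathbf 1^Td=a^Td=0$ and $|d_j|\le w_j/2$ for all $j$. Put $z^*=w+d$ and $t_1=\omega^2/100$. Then $\delta(z^*)=0$.

We first make $t_1$ binding. Regard $g_t=h_{z^*,t}$ as a function on $\mathbb R^m_+$. It vanishes where $w^Tx\ge2t$ and satisfies $g_t(tx)=tg_1(x)$. Moreover $g_t(x)\,d^Tx\le0$, and $g_1(x)=-d^Tx$ near the origin. Since $d$ has entries of both signs, the following integrals over $\mathbb R_+^m$ are positive:

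$$\alpha_\pm=\int(\pm g_1)_+\,dx,\qquad\mu_k=-\int g_1(x)\,(d^Tx)(w^Tx)^k\,dx,\quad k=0,1,2.$$

For small $\nu>0$, the function

$$\varphi(x)=\alpha_+1_{\{d^Tx>0\}}+\alpha_-1_{\{d^Tx\le0\}}+\nu\,d^Tx\left(\frac{t_1^2}{\mu_0}-\frac{2t_1w^Tx}{\mu_1}+\frac{(w^Tx)^2}{\mu_2}\right)$$

is bounded above and away from zero on $I$. For $t\le\omega/2$, the support of $g_t$ lies in $I$. The contributions of the first two terms cancel, and homogeneity gives

$$\int_Ig_t\varphi\,dx=-\nu t^{m+2}(t-t_1)^2,\qquad0\le t\le\omega/2.\tag{18}$$

Let $P'$ have density proportional to $\varphi$ on $I$. Put $A=\{x\in I:z^{*T}x<t_1\}$ and $x_A=\mathrm E_{P'}[x\mid A]$. Then $x_A\in[0,\omega/50]^m$.

Let $Q$ be any distribution with a positive density on $I$ such that $Qg_{t_1}=0$ and $\mathrm E_Q[x\mid A]=x_A$. Bounding $(t_1-\delta(z)-z^Tx)_+$ below by $(t_1-\delta(z)-z^Tx)1_A$, we obtain

$$Qh_{z,t_1}\ge-Q(A)\big[\delta(z)+x_A^T(z-z^*)\big],\qquad z\in Z.\tag{19}$$

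This inequality is strict for $z\ne z^*$. Indeed, equality forces $t_1-\delta(z)-z^Tx$ to be nonnegative on $A$ and nonpositive on $I\setminus A$. It then vanishes at each point $t_1e_j/z_j^*$, so $z$ is proportional, and hence equal, to $z^*$. In particular, $Q=P'$ and $z=w$ give $d^Tx_A<0$.

We next adjust the mean. Put

$$\bar x=\frac\omega4\mathbf 1-3a-x_A.$$

Then $\bar x\in[\omega/5,\omega/4]^m$ and $d^T\bar x>0$. Choose a closed ball $V$ around $\bar x$ inside $(\omega/6,\omega/3)^m\cap\{d^Tx>0\}$. It is disjoint from $A$. On $V$,

$$g_t(x)=-\min\{d^Tx,(t-w^Tx)_+\}.$$

Thus, on $V$, we have $g_t\le0$ for all $t$, $g_{t_1}=0$, and $g_t\le-c_0$ for $t\ge\omega/2$, with some $c_0>0$.

For small $\lambda>0$, there is a distribution $P''$ with a smooth density supported in $V$ and with mean $(\bar x-\lambda\mathrm E_{P'}x)/(1-\lambda)$. Choose such a $\lambda$ with $\lambda<(1-\lambda)c_0$, and set

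$$P=\lambda P'+(1-\lambda)P''.$$

Then Assumption 1 holds and $\mathrm E_Px=\bar x$. By (18), the properties of $V$ and $g_t\le1$, we have $Pg_t\le0$ on $[0,1]$, with equality only at $0$ and $t_1$. Applying (19) to $P$ gives

$$f(z)-f(z^*)=2\delta(z)+x_A^T(z-z^*)\ge\delta(z)-\frac{Ph_{z,t_1}}{P(A)},$$

strictly for $z\ne z^*$. The right side is nonnegative for feasible $z$. Hence $z^*$ is the unique optimal solution, and Assumption 3 holds.

To verify Assumption 2, let $y=(w+z^*)/2$. By convexity, $Ph_{y,t}\le Pg_t/2$. This inequality is strict at $t_1$, because $t_1-w^Tx$ and $t_1-z^{*T}x$ have opposite signs on a set of positive measure. Hence $Ph_{y,t}<0$ on $(0,1]$.

Let $a_k$ be the largest entry of $a$, and put $r=\delta(e_k)/2$, which is positive by (17). The pair $(e_k,r)$ satisfies (1) for $t\le r$ and violates it by at most one for $t\in[r,1]$. The pair $(y,0)$ satisfies (1) everywhere, with uniformly positive slack on $[r,1]$. By convexity, $(1-\zeta)y+\zeta e_k$ has margin $\zeta r$ for small $\zeta>0$.

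For the last statement, take $d=(w_2-w_1)(e_1-e_2)$. Then $z^*$ is a permutation of $w$, so $\int g_1\,dx=0$ and $\alpha_+=\alpha_-$. Thus $\varphi$ is a polynomial. ∎

**Remark 1** Assumption 2 cannot be dropped from Theorem 2. If all $a_j$ are equal, the construction still gives a distribution satisfying Assumption 1 with $f(w)>J(P)$. But now $\delta\equiv0$. Lemma 2 with $0<t<\min\{\epsilon,\omega\}$ shows that $w$ is the only feasible solution of (RP). The model is then inconsistent for every sequence of positive radii.

### 5.2 The Critical Order

Fix $\beta\in(0,1/2)$. For a method $\hat z$, that is, a measurable map from samples to $Z$, define its guaranteed loss by

$$r_N(\hat z)=\inf\big\{r:\ P^N\{R_P(\hat z)\le r\}\ge1-\beta\ \text{ for all }P\in\mathcal C(M,\kappa)\big\}.$$

Let $r_N^{\rm all}$ be the infimum of $r_N(\hat z)$ over all methods. Let $r_N^{(p)}$ be the infimum over methods that return an optimal solution of (RP) of order $p$, with a radius that may depend on the sample.

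**Theorem 6** (*Exact rates*) *Let $m\ge3$, let $w$ have positive weights, and assume* (17). *There are $M_0,\kappa_0>0$, depending only on $w$ and $a$, with the following property. For fixed $M\ge M_0$, $0<\kappa\le\kappa_0$ and $\beta\in(0,1/2)$, as $N\to\infty$,*

$$r_N^{\rm all}\asymp N^{-1/m},\qquad r_N^{(p)}\asymp\begin{cases}N^{-p/(2(m+p))},&1\le p<\dfrac{2m}{m-2},\\[2mm]N^{-1/m},&\dfrac{2m}{m-2}<p<\infty.\end{cases}$$

*For $p=2m/(m-2)$, we have $cN^{-1/m}\le r_N^{(p)}\le C(\log\log N/N)^{1/m}$.*

**Proof** Theorem 2 with $\epsilon=C_0\bar\epsilon_N$ gives $r_N^{(p)}\le C\bar\epsilon_N^{\,\gamma}$, which is the stated upper bound in each case. Any $p>p^*$ gives the upper bound for $r_N^{\rm all}$.

For the lower bounds, take $P_0$ from Proposition 1. Choose $M_0$ and $\kappa_0$ so that $\mathcal C(M_0,\kappa_0)$ contains $P_0$ and the distributions $P_1$ of Theorem 5. That theorem gives $r_N^{(p)}\ge r_N^{\rm all}\ge cN^{-1/m}$. Theorem 4 gives $r_N^{(p)}\ge cN^{-p/(2(m+p))}$. ∎

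Theorems 2 and 3 also give the rate for the radius in [3, Eq. (7)]. At a fixed confidence level and for $m\ne2p$, that radius has order $N^{-1/\max\{m,2p\}}$, which exceeds $C_0\bar\epsilon_N$ for large $N$. Under Assumptions 1–3, the resulting loss has exact order

$$N^{-p/((m+p)\max\{m,2p\})}$$

in probability. Table 1 compares the rates for eight assets, the number used in [3]. The experiment there has finite support, so the table describes its counterpart with a density.

**Table 1** Guaranteed loss for $m=8$ in the setting of Theorem 6; here $p^*=8/3$

| Order | Radius of [3, Eq. (7)] | Best radius | Best method |
|---|---|---|---|
| $p=1$ | $N^{-1/72}$ | $N^{-1/18}$ | $N^{-1/8}$ |
| $p=2$ | $N^{-1/40}$ | $N^{-1/10}$ | $N^{-1/8}$ |
| $p=3$ | $N^{-3/88}$ | $N^{-1/8}$ | $N^{-1/8}$ |

## 6 Conclusion

We studied the Wasserstein robust dominance model of [3] for returns with a density bounded above and below on a cube. Under the conditions of Theorem 6, exact out-of-sample dominance has minimax cost $N^{-1/m}$. Orders above $2m/(m-2)$ attain this cost. Lower orders lose a power of $N$, whatever radius is used.

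At the critical order, we have not determined whether the factor $(\log\log N)^{1/m}$ is necessary. The minimax rates for other supports, and for classes of uniformly smooth densities, also remain open.
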